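# The Regret That Hints Cannot Remove in Heterogeneous Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In hinted heterogeneous multi-agent bandits, $M$ agents share $K$ arms, query free samples (hints) of their own rewards, and communicate only by colliding. We ask how much regret is left when hints are unlimited. For two agents it is at most an absolute constant. For $M\ge3$ we show that the minimax regret over $T\ge M$ rounds is

$$\tilde\Theta(M^2)+\Theta\big(M\log(2+\log_K T)\big),$$

where the tilde hides only powers of $\log K$. In particular, three agents who know their own mean rewards exactly must still suffer regret of order $\log\log T$. If the optimal matching has a small gap $\Delta$, the same formula holds with $\min\{T,1/\Delta\}$ in place of $T$. Our algorithm, HD-STC, needs neither the gap nor shared randomness. On every instance with a unique optimum, it has time-independent total regret, including communication, and queries $O(\log T)$ hints.

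## 1 Introduction

In a heterogeneous multi-agent bandit, each agent has its own mean reward for each arm, and agents that pull the same arm collide and earn nothing. The team wants to play a maximum-weight matching. It faces two obstacles: each agent must learn its row of the reward matrix, and the agents must combine their rows. Decentralized algorithms overcome the second obstacle with deliberate collisions. Their analyses usually show that the cost of these collisions is dominated by the cost of learning.

Mirfakhar et al. (2025) add *hints* to this model. A hint is a sample of an arm that the agent does not pull. With $O(\log T)$ hints they make the exploration regret time-independent, so that communication becomes the leading cost. They also argue that some communication is unavoidable, and they remark that its amount is hard to bound even without uncertainty.

This suggests a question: **how much regret survives any number of hints?** A central decision maker with unlimited hints has regret as close to zero as it wishes. Whatever survives is therefore the cost of decentralization alone.

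The answer is not a count of bits. A well-timed collision carries many bits, but the team loses reward while it waits. Moreover, agents can sometimes communicate without colliding, by alternating between matchings of nearly equal value.

| Policy | Hints per agent and round | Regret | Queried hints |
|---|---|---|---|
| BEACON (Shi et al. 2021) | none | $\tilde O(M^2K\log T)$ † | none |
| EBHD-ETC (Mirfakhar et al. 2025) | one | $O(M^4K\Delta^{-2}\log(MT))$ † | $O(\log T)$ |
| SWAP, $M=2$ (Theorem 1) | unlimited | at most $8$ | finite |
| HD-STC (Theorem 2) | unlimited | $O(M^2\log^4K+M\Lambda)$ | $O(\log T)$ |
| Lower bound, $M\ge3$ (Corollary 5) | unlimited | $\Omega(M^2/\log K+M\Lambda)$ | any |

*Table 1: Here $\Lambda=\log(2+\log_K\min\{T,\lceil1/\Delta\rceil\})$. Entries marked † bound only the communication regret, and the others bound the total. The last column shows the dependence on $T$ for a fixed instance with $\Delta>0$.*

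### 1.1 Contributions

We determine the surviving regret up to a constant factor in the term that grows with time, and up to powers of $\log K$ in the other term (Corollary 5).

Section 3 gives the algorithms. SWAP lets two agents compare their preferences to unlimited precision with constant regret. HD-STC handles any number of agents. It first finds a nearly optimal matching in $O(M\log^4K)$ rounds. It then repeatedly doubles the number of digits of precision. After the first $O(\log K)$ doublings, each one except the last costs only $O(M)$ collisions in expectation, even if all $MK$ entries remain relevant.

Section 4 gives the lower bounds. They hold even when every agent is told its row and the agents share randomness. The difference between two and three agents comes from a bystander. This is an agent with no private information who must nevertheless move whenever the other two change their matching.

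### 1.2 Related Works

**Heterogeneous multi-agent bandits.** Bistritz and Leshem (2018), Boursier et al. (2020) and Shi et al. (2021) give successively smaller regret bounds without hints. Signaling by collisions is due to Boursier and Perchet (2019). Bubeck and Budzinski (2020) isolate coordination in a different way, with homogeneous agents who receive noisy full feedback and do not observe collisions. We know of no earlier tight regret bound for agents who know their own means.

**Bandits with hints.** Yun et al. (2018) and Degenne et al. (2018) obtain bounded regret from extra observations for one agent. The closest work is Mirfakhar et al. (2025). Their Conjecture 1 states that time-independent regret requires $\Omega(\log T)$ communications when each agent has one hint per round. Theorem 2 shows that this fails once the per-round cap is lifted, even with $O(\log T)$ hints in total. We make no claim about the capped model.

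**Communication complexity of matching.** Dobzinski et al. (2014) study matching when each agent holds one row. Blikstad et al. (2022) obtain near-linear two-party protocols by applying cutting planes to the dual program; see also Vempala et al. (2020) and Cheng et al. (2026). Lemma 1 follows their approach, but works in dimension $M$ rather than $M+K$. Theorem 4 adapts the construction and symmetrization of Huang et al. (2015) to rounds of the collision channel.

**Other techniques.** Trading time for bits is classical (Impagliazzo and Williams 2010). Repeatedly squaring the precision also underlies the $\log\log T$ pricing bound of Kleinberg and Leighton (2003). Lemma 3 extends Nisan's (1993) test for one linear inequality, which hashes prefixes modulo a random prime. Its premise that only a few scales of a weight vector matter is in the spirit of Frank and Tardos (1987).

## 2 Heterogeneous Multi-Agent Bandits with Unlimited Hints

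**Basic model.** There are $M\ge2$ agents, $K\ge M$ arms and a matrix $\mu\in[0,1]^{M\times K}$. The agents know $M$, $K$, $T$ and their own ranks in $[M]$. Section 3.2 explains how to dispense with given ranks. Local computation is unrestricted. We write $\log$ for the base-2 logarithm, and the constants in our theorems and proofs are absolute.

**Reward feedback.** In round $t$ the agents' arms form a *profile* $G(t)=(k_1,\dots,k_M)$. A profile with distinct arms is a *matching*. Each agent observes whether it collided. If agent $m$ did not collide, it receives and observes an independent Bernoulli$(\mu_{m,k_m})$ reward. Otherwise it receives zero. The utility $U(G;\mu)$ is the sum of $\mu_{m,k_m}$ over the agents that do not collide.

**Hint mechanism.** Before each pull, agent $m$ may query any finite number of hints. A hint for arm $k$ is an independent Bernoulli$(\mu_{m,k})$ sample that only agent $m$ sees. We write $L^\pi(T)$ for the expected total number of hints under policy $\pi$.

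A policy is *informed* if each agent is given its row of $\mu$ and the agents share randomness. Informed agents can simulate hints, so lower bounds for informed policies apply to all hinted policies.

**Regret.** The *loss* of a profile $G$ is $\max_{G'}U(G';\mu)-U(G;\mu)$. The maximum is always attained by a matching. The regret $R^\pi(T)$ is the expected total loss over $T$ rounds.

The gap $\Delta(\mu)$ is the difference in utility between the best and second-best profiles, and is zero if they tie. For a gap $\Delta\ge0$, put

$$\tau=\min\{T,\lceil1/\Delta\rceil\},\qquad \Lambda=\log\Big(2+\frac{\log\tau}{\log K}\Big),$$

with $\tau=T$ when $\Delta=0$.

**Main goal and motivating example.** We study

$$R^*(M,K,T,\Delta)=\inf_\pi\ \sup_{\mu:\,\Delta(\mu)\ge\Delta}R^\pi(T),$$

where $\pi$ ranges over hinted policies. For example, a radio may be able to measure its channels many times between transmissions, yet have no control link to other radios. Then $R^*$ is the throughput loss that better measurement cannot prevent.

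## 3 Algorithms for Decentralized Bandits with Unlimited Hints

### 3.1 Warm-up: The SWAP Algorithm

Let $M=2$, and suppose first that the agents know their rows. In round 1 each pulls a best arm. If they do not collide, they stay.

Otherwise they share a best arm $a$. Let $b_m$ be a best remaining arm of agent $m$, and put

$$x=\mu_{1,a}-\mu_{1,b_1},\qquad y=\mu_{2,a}-\mu_{2,b_2}.$$

Fix binary expansions $x=\sum_{s\ge1}x_s2^{-s}$ and $y=\sum_{s\ge1}y_s2^{-s}$. For $s=1,2,\dots$ the agents play two rounds:

1. Agent 1 pulls $a$ if $x_s=1$, and agent 2 pulls $a$ if $y_s=0$.
2. Agent 1 pulls $a$ if $x_s=0$, and agent 2 pulls $a$ if $y_s=1$.

In all other cases agent $m$ pulls $b_m$. If they collide on $a$ in the first round of a pair, they commit to $(a,b_2)$. If they collide on $a$ in the second, they commit to $(b_1,a)$.

**Theorem 1.** *For $M=2$ and all $K$, $T$ and $\mu$, SWAP has*

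1. *regret at most $7$ when the agents know their rows;*
2. *regret at most $8$ when it is run on estimates from sufficiently many hints.*

The proof is in Appendix A.1.

### 3.2 Decentralized Framework

For general $M$, we call agent 1 the *leader* and the other agents *followers*. The algorithm has three phases.

**Opening phase.** The agents communicate as fast as possible and ignore the reward. Agent $m$ uses arm $m$ as its home. A sender transmits a 1 by visiting the receiver's home and a 0 by staying at its own. Disjoint pairs can communicate in parallel.

**Refinement phase.** The agents hold a matching and improve it in stages, indexed by integers $n\ge\log K$. The leader knows the whole matching. Each follower knows its own arm and the leader's arm.

In stage $n$, messages between the leader and a follower are cut into *symbols* of $n$ bits. A symbol $z\in[2^n]$ occupies a window of $2^n$ rounds, and the sender visits the receiver's arm only in the $z$-th of them. A symbol therefore costs at most $2$ beyond the loss of the held matching. Messages are sent one at a time and padded to lengths that depend only on $n$, $M$ and $K$, so everyone knows the schedule.

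**Exploitation phase.** The agents keep their arms and query no more hints.

If ranks are not given, the agents can obtain them by musical chairs (Rosenski et al. 2016) with a termination check as in Wang et al. (2020). For $\lceil eM\ln(2M)\rceil$ rounds, each unsettled agent tries a uniform arm in $[M]$ and settles there if it does not collide. Each try succeeds with probability at least $1/(eM)$, so all agents settle with probability at least $1/2$. During the next $M$ rounds, any unsettled agent sweeps through $[M]$, which tells everyone to repeat the block. This adds $O(M^2\log M)$ to the regret.

The phases use four routines. In $\mathrm{Estimate}(n)$, each agent queries $\lceil2^{10n}(17n+\ln T)\rceil$ fresh hints per arm. From the empirical means $\hat\mu$ it forms its row of the integer matrix $w=\lfloor2^{5n}\hat\mu\rfloor$. We call $w$ *clear* if one matching outweighs every other matching under $w$ by more than $4M$. To *solve* $w$ means to find a $w$-optimal matching and to decide whether $w$ is clear.

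In the next three lemmas, $w\in\{0,\dots,2^{5n}\}^{M\times K}$ is arbitrary and each agent holds its own row.

**Lemma 1 (Open).** *Let $n=\lceil\log K\rceil$. In $O(M\log^4K)$ rounds, all agents can agree deterministically on a matching whose loss under $2^{-5n}w$ is at most $2\cdot4^{-n}$.*

**Lemma 2 (Full).** *Let $n\ge\log K$. The leader can solve $w$ without error after receiving $O(M)$ symbols from each follower.*

**Lemma 3 (Sketch).** *Let $n\ge K^8$. There is a protocol in which the leader uses private randomness, exchanges $O(1)$ symbols with each follower, and then either aborts or reports a solution of $w$. It aborts with probability at most $1/M$. It reports a wrong solution with probability at most $2^{-30n}$.*

In Lemma 3, each follower sends only as many bits as a constant number of its entries contain. This reduces the coefficient of $\Lambda$ from $M^2$ to $M$. The proofs are in Appendix A.3.

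### 3.3 The HD-STC Algorithm

**Algorithm 1: Hinted Decentralized Sketch-then-Commit (HD-STC)**

*Input:* a growth parameter $\gamma\in(0,1]$.

1. Set $n\leftarrow n_0=\lceil\log K\rceil$. Run $\mathrm{Estimate}(n)$ and Open, and move to the resulting matching.
2. Run $\mathrm{Estimate}(n)$.
3. If $n\ge K^8$, run Sketch.
4. If $n<K^8$, or Sketch aborted, or Sketch reported that $w$ is clear, run Full. The leader first tells each follower whether Full will be run.
5. The leader takes the matching from Full if it was run, and from Sketch otherwise. It tells each follower its new arm, the leader's new arm, and whether Full found $w$ clear. All agents then move together.
6. If Full found $w$ clear, start the exploitation phase. Otherwise set $n\leftarrow n^+=\lceil(1+\gamma)n\rceil$ and return to Line 2.

**Theorem 2.** *For every instance $\mu$, with $\Delta=\Delta(\mu)$, the policy $\pi=$ HD-STC has*

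1. *regret $R^\pi(T)=O\big((M^2\log^4K+M\Lambda)/\gamma\big)$;*
2. *hint complexity $L^\pi(T)=O\big(MK\,(K^{10}+(M/\Delta)^{2+2\gamma})\log(KT)\big)$ if $\Delta>0$.*

The proof is in Appendix A.2. The regret bound covers instances with ties. On all other instances it is time-independent and doubly logarithmic in $1/\Delta$.

## 4 Optimality of the Results

### 4.1 A Lower Bound from Near Ties

To keep the regret small, nearly indifferent agents must have exchanged $\Omega(\log t)$ bits by time $t$. A bystander forces them to pay for every message, and a message sent at time $t$ carries only $O(\log(Kt))$ bits. So they must pay again each time $\log t$ grows by a constant factor. Appendix B.1 makes this precise.

**Theorem 3.** *Let $M\ge3$ and $0<\Delta\le1/40$. Every informed policy has regret $\Omega(M\Lambda)$ on some instance with $\Delta(\mu)\ge\Delta$.*

### 4.2 A Lower Bound from Contested Arms

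An agent that likes many arms may need many rounds to find the one that nobody else wants. Appendix B.2 proves the following.

**Theorem 4.** *Let $M\ge3$. Every informed policy has regret $\Omega(M\min\{T,M/\log K\})$ on some instance with $\Delta(\mu)\ge1/(2M^3)$.*

**Corollary 5.** *There are absolute constants $c,C>0$ such that, for $K\ge M\ge3$, $T\ge M$ and $0\le\Delta\le1/(2M^3)$,*

$$c\Big(\frac{M^2}{\log K}+M\Lambda\Big)\le R^*(M,K,T,\Delta)\le C\big(M^2\log^4K+M\Lambda\big).$$

*Proof.* The upper bound is Theorem 2 with $\gamma=1$. For the lower bound, take the larger of the bounds in Theorems 3 and 4. If $\Delta=0$, apply Theorem 3 with gap $1/(40T)$. ∎

## 5 Conclusion

Unlimited hints remove the cost of learning but leave a cost of coordination. This cost is bounded for two agents and grows as $M\log\log T$ for three or more.

Three questions remain open. The bounds on the quadratic term differ by a factor of $\log^5K$. We have not made the local computations efficient. Finally, always running Full gives a deterministic informed policy with regret $O(M^2(\log^4K+\Lambda))$, and we do not know the best coefficient of $\Lambda$ without randomness.

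## A Analysis of SWAP and HD-STC

### A.1 Proof of Theorem 1

If round 1 has no collision, the regret is zero. Otherwise that round costs at most $2$, and one of $(a,b_2)$ and $(b_1,a)$ is optimal. The utility of the first minus that of the second is $x-y$.

Suppose the first $s$ digits of $x$ and $y$ agree. Then the $s$-th pair of rounds plays each of these two matchings once, and costs $|x-y|\le2^{-s}$. All such pairs together cost at most $1$.

Now consider the first digit that differs. If $x_s>y_s$, then $x\ge y$, and the agents collide on $a$ in the first round. If $x_s<y_s$, then $x\le y$, and they collide on $a$ only in the second round. In both cases they commit to an optimal matching, and the pair costs at most $4$. The total is at most $7$.

For the second claim, let the agents estimate their rows before the first pull, with a largest error $\eta$ satisfying $\mathbb E\eta\le1/(4T)$. The loss of any profile changes by at most $4\eta$ when $\mu$ is replaced by the estimates. Since SWAP ignores rewards, its regret is at most $7+4T\,\mathbb E\eta\le8$. ∎

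### A.2 Proof of Theorem 2

Throughout, $M\le K\le2^n$ and $n<n^+\le2n$.

**Estimates.** Call the output of $\mathrm{Estimate}(n)$ *accurate* if $|w_{m,k}-2^{5n}\mu_{m,k}|\le2$ for all $m$ and $k$. By Hoeffding's inequality, it is inaccurate with probability at most

$$2MK\,e^{-2(17n+\ln T)}\le2^{-30n}/T.$$

If $w$ is accurate, the difference between any two matchings under $w$ is within $4M$ of their difference under $2^{5n}\mu$. This has three consequences:

- (a) A $w$-optimal matching has loss at most $4M2^{-5n}\le4\cdot2^{-4n}$.
- (b) If $w$ is clear, its optimal matching has loss zero.
- (c) If $2^{5n}\Delta>8M$, then $w$ is clear.

Say that stage $n$ *errs* if its estimate is inaccurate or Sketch reports a wrong solution. Given that the stage is reached, it errs with probability at most $2\cdot2^{-30n}$.

**Number of stages.** Let $n^*$ be the first index in the sequence $n_0,n_0^+,\dots$ with $2^n\ge T$ or $2^{5n}\Delta>8M$. Either $n^*=n_0$, or its predecessor fails both conditions. Hence $n^*=O(\log K+\log\tau)$, and there are $O(\Lambda/\gamma)$ indices up to $n^*$.

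For $n\ge n^*$, stage $n^+$ is reached only if stage $n$ errs. Indeed, if $2^n\ge T$, time runs out during stage $n$. Otherwise (c) applies, so a stage that does not err runs Full and ends the refinement phase. The expected number of stages is therefore $O(\Lambda/\gamma)$.

**Regret.** The regret has four parts.

*Opening.* Each round costs at most $M$, so Lemma 1 bounds this part by $O(M^2\log^4K)$.

*Symbols.* Each symbol costs at most $2$. A stage uses $O(M)$ symbols, plus $O(M^2)$ if Full is run. Full is run in the $O(\gamma^{-1}\log K)$ stages with $n<K^8$. In any later stage, Sketch aborts or reports wrongly with probability at most $1/M+2^{-30n}\le2/M$. A correct report that $w$ is clear ends the phase, so it occurs at most once. The expected cost of all symbols is thus $O((M^2\log K+M\Lambda)/\gamma)$.

*Held matchings.* Count the loss of the matching held in a stage as zero if the stage is not reached. By (a), the expected loss of the matching held in stage $n^+$ is at most

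$$4\cdot2^{-4n}+2M\,2^{-30n}=O(4^{-n^+}).$$

For stage $n_0$, Lemma 1 and the accuracy bound give $O(4^{-n_0})$. Stage $n$ always lasts $O(M^22^n)$ rounds, so this part is $\sum_nO(M^22^{-n})=O(M^2)$.

*Exploitation.* Full makes no errors. By (b), the final matching is optimal unless some estimate was inaccurate. This part is at most $MT\sum_n2^{-30n}/T\le M$.

Adding the four parts proves the first claim.

**Hints.** A stage that is reached has $n=n_0$ or $n\le2\log T$, so it uses $O(MK2^{10n}\log(KT))$ hints. The opening phase uses as many as stage $n_0$.

The sum of $2^{10n}$ over $n\le n^*$ is $O(2^{10n^*})$. If $n^*=n_0$, this is $O(K^{10})$. Otherwise the predecessor $n$ of $n^*$ satisfies $2^{5n}\le8M/\Delta$ and $n^*\le(1+\gamma)n+1$, so the sum is $O((M/\Delta)^{2+2\gamma})$. In expectation, later stages add at most $\sum_n2\cdot2^{-30n}2^{20n}=O(1)$ to this sum. ∎

### A.3 Detailed Lemmas Required to Analyze HD-STC

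#### Proof of Lemma 1

Put $\nu=2^{-5n}w$. An edge $(m,k)$ and its weight take $O(\log K)$ bits.

Suppose some agents each hold a candidate edge. They can *publish* one candidate, or learn that there is none, in $O(\log^2K)$ rounds. The agents pair up, and one member of each pair forwards a candidate if it has one. The receivers repeat this until only the leader is left. The leader's choice then travels back along the same pairs. It therefore suffices to use $O(M\log^2K)$ publications.

Let $S$ be the set of published edges, initially empty. Let $V(S)$ be the largest weight of a partial matching within $S$, and let $V$ be this value for the set of all edges. For $u\in\mathbb R_+^M$, define

$$p_k(u)=\max\big(\{0\}\cup\{\nu_{m,k}-u_m:(m,k)\in S\}\big),\qquad f_S(u)=\sum_mu_m+\sum_kp_k(u).$$

The function $f_S$ is convex, and $\min f_S=V(S)$ by linear programming duality for bipartite matching. For $\lambda\ge1$, let $\mathbb E$ and $\Pr$ refer to the density $e^{-\lambda f_S}/Z$ on $\mathbb R_+^M$, where $Z$ is the normalizing constant. Call the edge $(m,k)$ *violated* if

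$$\nu_{m,k}>\mathbb E[u_m+p_k(u)]+1/\lambda .$$

Agent $m$ can test this alone.

For $\lambda=1,2,4,\dots,2^{3n}$, the agents publish violated edges one at a time, updating $S$, until none is left. They then take a best partial matching in $S$ and complete it by a fixed rule.

*Quality.* We use the inequality $\mathbb Ef_S\le V(S)+M/\lambda$, familiar from simulated annealing (Kalai and Vempala 2006). To prove it, extend $f_S$ by $+\infty$ outside $\mathbb R_+^M$, and let $u^*$ be a minimizer. Then

$$\lambda^M\int e^{-\lambda(f_S(u)-V(S))}\,du=\int e^{-\lambda(f_S(u^*+v/\lambda)-f_S(u^*))}\,dv.$$

By convexity, the right side is nondecreasing in $\lambda$. The logarithmic derivative of the left side is $M/\lambda-\mathbb Ef_S+V(S)$, which is therefore nonnegative.

When no edge is violated, the numbers $\mathbb Eu_m+1/\lambda$ and $\mathbb Ep_k$ are dual feasible for all edges. Hence

$$V\le\mathbb Ef_S+M/\lambda\le V(S)+2M/\lambda. \tag{1}$$

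At $\lambda=2^{3n}$, the loss is at most $2M2^{-3n}\le2\cdot4^{-n}$.

*Number of publications.* Fix $\lambda$. When this value is first used, $V(S)\ge V-4M/\lambda$. This follows from (1) for $\lambda/2$, and is trivial for $\lambda=1$. Since $\lambda f_S(u)\ge(\lambda-1)V(S)+\sum_mu_m$, at that moment

$$Z\le e^{-(\lambda-1)V(S)}\le e^{5M-\lambda V}.$$

On the other hand, let $u^\circ$ minimize the function $f$ built from all edges. For every $S$ and every $v\ge0$, we have $f_S(u^\circ+v)\le V+\sum_mv_m$. So $Z\ge\lambda^{-M}e^{-\lambda V}$ at all times.

Suppose that a violated edge $(m,k)$ is published, and let $g(u)=u_m+p_k(u)$ before the update. The update increases $f_S(u)$ by $\max\{0,\nu_{m,k}-g(u)\}$. This is at least $1/\lambda$ wherever $g(u)\le\mathbb Eg$.

That event has probability at least $1/e$, by a standard extension of Grünbaum's (1960) inequality, which we recall. Marginals of log-concave functions are log-concave (Prékopa 1973). Since $g$ is convex, $\Phi(z)=\Pr(g\le z)$ is thus log-concave. Also, $\Phi(g)$ stochastically dominates a uniform variable on $[0,1]$. Jensen's inequality gives

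$$\ln\Phi(\mathbb Eg)\ge\mathbb E\ln\Phi(g)\ge-1.$$

Each published edge therefore multiplies $Z$ by at most $1-e^{-1}(1-e^{-1})<4/5$. By the two bounds on $Z$, each value of $\lambda$ needs $O(M+M\ln\lambda)=O(M\log K)$ publications. There are $O(\log K)$ values. ∎

#### Proof of Lemma 2

Each agent lists its $\min\{K,M+1\}$ best arms with their weights, which takes $O(Mn)$ bits. The leader considers only matchings within these lists.

In any matching, an agent on an unlisted arm has two listed arms that are unused, and both are at least as good. By moving such agents one at a time, we see that the best listed matching $G$ is $w$-optimal.

Given another matching $G'\ne G$, make the same moves, always choosing an arm different from the agent's arm in $G$. The result is listed, differs from $G$, and weighs at least as much as $G'$. So the leader also knows the second-best weight. ∎

#### Proof of Lemma 3

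The leader uses short hashes to guess the scales at which matchings separate. It then requests the digits at those scales, and checks all its guesses with one long hash.

*Notation.* Let $d=MK$. Let $\mathcal A\subseteq\{-1,0,1\}^d$ be the set of differences of indicator vectors of two matchings. Put

$$b=\lceil\sqrt n\rceil,\qquad B=2^b,\qquad q=\lceil(5n+1)/b\rceil.$$

Since $n\ge K^8$, we have $B\ge2^{K^4}\ge12Md^{d+1}$.

For a level $s\in\{0,\dots,q\}$, let $w^s=\lfloor B^{s-q}w\rfloor$ entrywise, and let $D_s(a)=a\cdot w^s$. Thus $w^0=0$ and $w^q=w$. Each $a\in\mathcal A$ has at most $M$ entries of each sign, so

$$|D_s(a)-B^{s-q}\,a\cdot w|\le M. \tag{2}$$

Call $a$ *tied at level $s$* if $|D_s(a)|\le4M$, and let $\ell(a)$ be the largest such level.

If $a$ is not tied at level $s$, then $a\cdot w$ has the sign of $D_s(a)$, and $|a\cdot w|>4M$. This is immediate for $s=q$. For $s<q$, inequality (2) gives the sign and $|a\cdot w|>3MB$. So the leader can solve $w$ if, for every nonzero $a\in\mathcal A$, it knows either $D_q(a)$ or the value $D_s(a)$ at a level where $a$ is not tied.

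*Protocol.* Fix a prime $P\in[2^{32n},2^{32n+1}]$, and write $s'=\min\{s+1,q\}$.

1. The leader sends a prime $p$ drawn uniformly from the first $J=63nM^23^d(q+1)$ primes. Each follower returns its rows of $w^0,\dots,w^q$ modulo $p$.

2. For $a\in\mathcal A$, let $\tilde\ell(a)$ be the largest $s$ such that $D_s(a)$ is congruent modulo $p$ to an integer in $[-4M,4M]$. The leader scans $\mathcal A$ in nonincreasing order of $\tilde\ell$ and greedily selects a basis $a_1,\dots,a_r$ of its real span. It sets $s_i=\tilde\ell(a_i)$ and picks $c_i\in[-4M,4M]$ congruent to $D_{s_i}(a_i)$. Its *guesses* are the equations $D_{s_i}(a_i)=c_i$.

3. The leader sends all pairs $(a_i,s_i)$ and a uniform $\theta\in\mathbb F_P$. Each follower returns its rows of $w^{s_1'},\dots,w^{s_r'}$ modulo $B^2$. It also returns its row's contribution to $\sum_i\theta^iD_{s_i}(a_i)$ modulo $P$. The leader aborts if this sum differs from $\sum_i\theta^ic_i$ modulo $P$.

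4. For nonzero $a\in\mathcal A$, let $\sigma=\sigma(a)$ be the least $s_i$ among the basis vectors that occur in the expansion of $a$. The leader decodes $D_{\sigma'}(a)$ as its residue modulo $B^2$ of least absolute value. It aborts if, for some $a$, this value lies in $[-4M,4M]$ and $\sigma'<q$. Otherwise it reports the solution given by the decoded values, or an arbitrary matching and verdict if they are inconsistent.

*Message lengths.* The prime $p$ has $O(d+\log n)$ bits, so the reply in Step 1 has $O(K\sqrt n\,(K^2+\log n))$ bits. In Step 3, the request has $O(d(d+\log n)+n)$ bits and the reply has $O(dK\sqrt n+n)$ bits. Since $K\le n^{1/8}$, all these lengths are $O(n)$.

*If all guesses are true, the decoding is correct.* Expand $a$ in the basis. Cramer's rule, applied to a nonsingular $r\times r$ integer minor, bounds each coefficient by $r!\le d^d$. Each $a_i$ that occurs is tied at level $s_i\ge\sigma$, so (2) gives $|B^{\sigma-q}a_i\cdot w|\le5M$. Applying (2) again,

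$$|D_{\sigma'}(a)|\le5Md^{d+1}B+M<B^2/2.$$

The decoded residue is therefore the true value, and any reported solution is correct.

*Wrong reports.* For every $a\in\mathcal A$, level $s$ and integer $|c|\le4M$,

$$|D_s(a)-c|\le M2^{5n}+4M\le2^{7n}<P. \tag{3}$$

If some guess is false, then $\sum_i\theta^i(D_{s_i}(a_i)-c_i)$ is a nonzero polynomial in $\theta$ over $\mathbb F_P$, of degree at most $d$. The test in Step 3 then passes with probability at most $d/P\le2^{-30n}$.

*Aborts.* There are at most $9M3^d(q+1)$ triples $(a,s,c)$ in (3). Each nonzero difference $D_s(a)-c$ has at most $7n$ prime divisors. By the choice of $J$, with probability at least $1-1/M$ the prime $p$ divides none of these nonzero differences.

In that case $\tilde\ell=\ell$ and all guesses are true, so Step 3 does not abort. By the greedy choice, each $a$ lies in the span of the basis vectors with $s_i\ge\ell(a)$. Hence $\sigma(a)\ge\ell(a)$. If $\sigma'<q$, then $\sigma'=\sigma+1>\ell(a)$, so $a$ is not tied at level $\sigma'$. Thus Step 4 does not abort either. ∎

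## B Analysis of the Lower Bounds

### B.1 Proof of Theorem 3

**Instances.** Let $N=\lfloor1/(20\Delta)\rfloor\ge2$. Form $\lfloor M/3\rfloor$ disjoint triples of agents, and give each triple three arms of its own. Each remaining agent has mean $1$ on an arm of its own.

Each triple has an *input* $(x,y)\in[N]^2$. Numbering its members and its arms $1,2,3$, set

$$\mu_{i,i}=0.9,\qquad\mu_{1,2}=0.9+\frac1{20N},\qquad\mu_{2,3}=0.9+\frac x{10N},\qquad\mu_{3,1}=0.9-\frac y{10N}.$$

All other means are zero. Member 1 is the bystander, since its row does not depend on the input.

Call a round *quiet* for the triple if its members play the identity $(1,2,3)$ or the shift $(2,3,1)$, and none of them collides. Otherwise call it *loud*. The utility of the shift minus that of the identity is $(x-y+\frac12)/(10N)$. In a loud round some member earns nothing, so the triple loses at least $2.7-2=0.7$.

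The loss of a profile is the sum of the nonnegative losses of the triples and of the remaining agents. In particular, every such instance has gap at least $1/(20N)\ge\Delta$.

**Reduction to one triple.** Suppose that a policy has regret at most $R$ on all these instances. Draw the inputs of the triples independently. Each input is uniform on the diagonal $\{(x,x)\}$ with probability $1/2$, and uniform on $[N]^2$ otherwise. Generate rewards by comparing the means with independent uniform variables.

Some triple has expected total loss at most $R/\lfloor M/3\rfloor$. By averaging, we can fix the other inputs, the uniform variables and all coins so that its conditional expected loss $r$ satisfies the same bound. Each agent's next arm is now a function of its own row and the past profiles.

The triple's expected loss is at most $2r$ on a uniform diagonal input, and at most $2r$ on a uniform input in $[N]^2$. We will show that $r=\Omega(\Lambda)$.

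The *record at time $t$* lists the loud rounds $s\le t$, together with the three members' arms in each of them.

**Lemma 4.** *If $(x,x)$ and $(y,y)$ have the same record at time $t$, then $(x,x)$, $(y,y)$ and $(x,y)$ produce the same profiles in rounds $1,\dots,t$.*

*Proof.* Suppose the profiles agree before round $s\le t$. Member 1 and all agents outside the triple have the same rows under the three inputs, so they pull the same arms in round $s$.

First compare $(x,x)$ with $(y,y)$. If $s$ is listed, the record gives the arms of members 2 and 3. If not, the round is quiet under both inputs, and member 1's arm determines the other two. So these two profiles agree.

Under $(x,y)$, member 2 acts as under $(x,x)$ and member 3 acts as under $(y,y)$. This gives the same profile again. ∎

**The record has large entropy.** Partition $[N]$ into cells according to the record of $(x,x)$ at time $t$, and put

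$$\varphi_t=\sum_{\text{cells }Q}\Big(\frac{|Q|}N\Big)^3-\frac1{N^2}.$$

The partitions refine as $t$ grows, so $\varphi_t$ is nonnegative and nonincreasing.

By Lemma 4, all inputs in $Q\times Q$ produce the same profile in round $t$. For distinct $x,y\in Q$, the shift is optimal for one of $(x,y)$ and $(y,x)$, and the identity is optimal for the other. So the triple loses at least $|x-y|/(20N)$ on one of them.

The sum of $|x-y|$ over unordered pairs in $Q$ is at least $(|Q|^3-|Q|)/6$. Hence, on a uniform input in $[N]^2$, the expected loss in round $t$ is at least $\varphi_t/120$. It follows that $\sum_{t\le T}\varphi_t\le240r$, and by monotonicity

$$\varphi_t\le240r/t\qquad(t\le T). \tag{4}$$

Let $H_t$ be the entropy of the record at time $t$ on a uniform diagonal input. Put $\tau'=\min\{T,N^2\}$. For $t\le\tau'$, Jensen's inequality and (4) give

$$H_t\ge-\frac12\log\sum_Q\Big(\frac{|Q|}N\Big)^3\ge\frac12\log\frac t{240r+1}. \tag{5}$$

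**Entropy requires loud rounds.** Let $\beta_s$ be the probability that round $s$ is loud on a uniform diagonal input. Then $\sum_{s\le T}\beta_s\le2r/0.7\le3r$.

Encode each listed round $s$ by a continuation bit, a prefix code for $s$ of length at most $2\log s+1$, and $3\lceil\log K\rceil$ bits for the arms. End the record with a stop bit. This is a prefix code, and a listed round takes at most $8\log(Ks)$ bits. Therefore

$$H_t\le1+8\sum_{s\le t}\beta_s\log(Ks). \tag{6}$$

**Summing over scales.** Put $\ell_0=\log K+2\log(240r+1)+4$. Let $I$ be the set of powers of two in the interval $[\ell_0,\log\tau']$. For $\ell\in I$, inequality (5) gives $H_{2^\ell}\ge\ell/4+1$. By (6),

$$\frac1{32}\le\sum_{s\le2^\ell}\beta_s\frac{\log(Ks)}\ell .$$

Sum this over $\ell\in I$. Round $s$ appears only for $\ell\ge\max\{\log s,\log K\}\ge\frac12\log(Ks)$. The reciprocals of these powers of two sum to at most $4/\log(Ks)$. Hence

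$$|I|\le128\sum_{s\le T}\beta_s\le384r,$$

and so $\log\tau'\le2^{384r+1}\ell_0$.

Since $\lceil1/\Delta\rceil\le30N\le N^6$, we have $\log\tau\le3\log\tau'$. Therefore

$$\frac{\log\tau}{\log K}\le3\cdot2^{384r+1}\big(5+2\log(240r+1)\big),$$

which gives $\Lambda=O(1+r)$.

It remains to bound $r$ below by a constant. If $\beta_1\ge1/4$, then $r\ge1/12$. Otherwise the cell of the empty record at time 1 has more than $3N/4$ elements. Then $\varphi_1\ge27/64-1/4>1/6$, and (4) gives $r\ge1/1440$.

Thus $\Lambda=O(r)$, and $R\ge\lfloor M/3\rfloor\,r=\Omega(M\Lambda)$. ∎

### B.2 Proof of Theorem 4

We use the following result (Kalyanasundaram and Schnitger 1992; Razborov 1992). Alice holds $X\subseteq[h]$ and Bob holds $Y\subseteq[h]$, with $|X\cap Y|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(h)$ bits.

Theorem 3 with gap $1/40$ already gives regret $\Omega(M)$. So we may assume that $M/\log K$ exceeds a large constant. Let $h=\lfloor M/4\rfloor\ge2$.

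**Instances.** There are $2h$ *incumbents*, $h$ *searchers* and $M-3h$ *fillers*. Assign distinct *own arms* in $[4h-1]$ to the incumbents and searchers, uniformly at random. Call the incumbents' arms *hubs*. The nonzero means are as follows:

- An incumbent has mean $1$ on its own arm.
- A searcher has mean $1$ on its own arm and on an independent, uniformly random set of $h-1$ hubs.
- A filler of rank $m$ has mean $mk/(2M^3)$ on each arm $k\le M$.

The fillers together earn at most $1/2$. The other agents together earn at most $2h$ plus the number of searchers on their own arms. They earn $3h$ only if each is alone on its own arm, and at most $3h-1$ otherwise.

So every optimal profile puts the incumbents and searchers on their own arms. By the rearrangement inequality, the fillers then have a unique best assignment, which takes the remaining arms of $[M]$ in increasing order. All utilities are multiples of $1/(2M^3)$, so the gap is at least $1/(2M^3)$. Moreover, in every round,

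$$\text{loss}\ \ge\ \#\{\text{searchers not on their own arm}\}-\tfrac12. \tag{7}$$

**Reduction.** Suppose that some searcher pulls its own arm in round $t$ with probability greater than $1/2$. We build a disjointness protocol that uses $O(t\log K)$ bits.

Alice pads $X$ to size $h$ with elements of $(h,2h]$. Bob pads $Y$ to size $h$ with elements of $(2h,3h]$. Alice plays the chosen searcher, with mean $1$ exactly on $X$.

Bob plays all other agents. He takes $[3h]\setminus Y$ as the hubs and assigns them to the incumbents at random. He gives the arms $3h+1,\dots,4h-1$ to the other searchers as their own arms, and draws their sets of hubs. Both players relabel $[4h-1]$ by a public uniform permutation, in their sets and in all rows except those of the fillers.

If $|X\cap Y|=1$, then $X$ consists of $h-1$ hubs and one arm that Bob has assigned to nobody. The relabeled instance then has exactly the distribution above, and the common element is the chosen searcher's own arm.

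The players simulate $t$ rounds, using public coins for any shared randomness. In each round Alice sends her arm, and Bob replies with her collision bit. Each player generates the rewards of the agents that he or she plays. At the end, they use two more bits to check whether Alice's last arm lies in both sets.

This check never accepts disjoint sets. It accepts intersecting sets with probability greater than $1/2$. Two independent repetitions bring the error below $1/4$, so $t=\Omega(h/\log K)$.

Hence there is an absolute constant $c>0$ such that, in every round $t\le ch/\log K$, each searcher is on its own arm with probability at most $1/2$. By (7), each such round has expected loss at least $h/2-1/2\ge h/4$. Our assumption on $M/\log K$ ensures that $ch/\log K\ge1$. The average regret over the instances is therefore $\Omega(M\min\{T,M/\log K\})$, and some instance has at least this regret. ∎
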